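\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\bf #1}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{The Koopman bound for full-rank networks:\\ A proof by one change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

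\begin{abstract}
We give a short proof of the Koopman-based generalization bound of Hashimoto, Sonoda, Ishikawa, Nitanda, and Suzuki. A weight matrix $W$ acts on plane waves by the substitution $\omega\mapsto W^*\omega$ in the frequency variable. One change of variables bounds this substitution on a weighted $L^2$ space, and its adjoint is the Koopman operator of $W$. The theorems for invertible and for injective weights follow together, with the same constants and no additional assumptions. The proof needs no Fourier transform of a composed function and no matrix decomposition. The same device gives an explicit bound on the restriction factor that arises for non-square weights.
\end{abstract}

\section{Introduction}
A standard way to explain why a neural network generalizes is to bound its Rademacher complexity~\citep{bartlett02}. Most known bounds involve norms of the weight matrices~\citep{neyshabur15,bartlett17,golowich18}. \citet{hashimoto24} found a bound that also involves their determinants, and is therefore suited to well-conditioned, full-rank weights. Consider $n$ samples and a network with injective weight matrices $W_j\in\R^{d_j\times d_{j-1}}$, activation functions $\sigma_j$, and final transformation $g$. If the $j$th layer is equipped with the Sobolev space $H_j$ of order $s_j>d_j/2$, they bound the Rademacher complexity by
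\begin{equation}\label{eq:main}
\frac{B\norm{g}_{H_L}}{\sqrt n}\prod_{j=1}^L\frac{G_j\max\{1,\norm{W_j}\}^{s_{j-1}}}{\det(W_j^*W_j)^{1/4}}\prod_{j=1}^{L-1}\norm{K_{\sigma_j}},
\end{equation}
with the supremum taken over the class of networks. Here, $B$ depends only on $H_0$, $K_{\sigma_j}$ is the Koopman operator $h\mapsto h\circ\sigma_j$, and $G_j$ measures the effect of restriction to the range of $W_j$. Behind \eqref{eq:main} are two main theorems for general spectral densities, one for invertible weights and one for injective weights.

The work in both theorems lies in estimating the norm of $h\circ W$. The original proof computes the Fourier transform of $h\circ W$ by a change of variables in space, using a QR decomposition when $W$ is not square. It then inserts the result into the norm and changes variables again in frequency, which cancels part of the determinant.

In this paper, we leave $h$ alone and move the point at which it is evaluated. We write $h(y)=\ip{e_y,u}$, where $e_y(\omega)=\ee^{-\ii y\cdot\omega}$ is a plane wave. The substitution $T\phi=\phi\circ W^*$ sends $e_x$ to $e_{Wx}$, so
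\begin{equation}\label{eq:idea}
h(Wx)=\ip{Te_x,u}=\ip{e_x,T^*u}.
\end{equation}
Thus it suffices to bound $T$ between weighted $L^2$ spaces, and this takes one line.

The paper makes the following contributions.
\begin{itemize}[nosep,leftmargin=*]
\item We prove one bound that contains both main theorems of \citet{hashimoto24}, including their function-dependent factors $G_j$ (Theorem~\ref{thm:main} and Corollaries~\ref{cor:inv} and \ref{cor:inj}). Its complete proof is Appendix~\ref{ap:main}.
\item We apply \eqref{eq:idea} to the inclusion of a subspace and bound $G_j$ by a ratio of Gamma functions (Proposition~\ref{prop:G}). The main proof does not use this supplement.
\end{itemize}

\section{Related works}
\paragraph{Koopman-based bounds}
The two theorems we reprove are due to \citet{hashimoto24}. We also keep their overall plan, which is to bound the norm of the network layer by layer and finish with the standard argument for kernel classes~\citep{bartlett02}. Their proof is not long. What we simplify is the treatment of the weight matrices (see Table~\ref{tab:compare}).

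Subsequent works have extended the scope of the bound. \citet{mohammadi25} treat multi-task networks by the same Fourier scaling computation. \citet{mohammadi26} factor an injective layer through a restriction operator and replace $G_j$ by a uniform constant, which is finite by the trace theorem. \citet{hashimoto25} prove a related bound in $L^2$ spaces, which concerns a regularized model rather than the network itself.

\paragraph{Adjoints of composition operators}
The tools we use are known. The adjoint of a composition operator sends the feature vector of a point to that of its image, and boundedness is equivalent to domination of the pulled-back kernel~\citep{aronszajn50,paulsen16}. Identity~\eqref{eq:idea} is a concrete instance of this principle. Closest to our argument is the work of \citet{ikeda22}, who realize such adjoints on a weighted $L^2$ space spanned by plane waves. They use this model to show that bounded composition operators on certain analytic spaces come from affine maps, but they prove boundedness for affine maps by computing Fourier transforms. \citet{hashimoto23} use the adjoints, called Perron--Frobenius operators, to bound the Rademacher complexity of deep kernel models. Our observation is that starting from the adjoint gives the determinant bound directly, for square and non-square matrices alike.

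\begin{table}[t]
\centering
\caption{Steps used to prove the two main theorems.}\label{tab:compare}
\begin{tabular}{l|c|c}
\hline
Step & \citet{hashimoto24} & This paper\\
\hline
Fourier transform of $h\circ W$ & once per theorem & none\\
Changes of variables & two per theorem & one in total\\
QR decomposition & injective case & none\\
Iteration over the layers & once per theorem & once\\
Cauchy--Schwarz and Jensen & once & once\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
We write $W^*$, $\norm{W}$, and $\ran(W)$ for the adjoint, operator norm, and range of a linear map $W$. A linear subspace $V$ of $\R^d$ carries its own Lebesgue measure. A \emph{density} on $V$ is an integrable Borel function $p:V\to[0,\infty)$, and $L^2(p)$ has the inner product $\ip{\phi,u}_p=\int_V\overline{\phi}\,u\,p\dd\omega$. For nonnegative functions $q$ and $r$, we let $\norm{q/r}_{V,\infty}$ be the least constant $\rho\ge0$ such that $q\le\rho r$ almost everywhere on $V$, or $\infty$ if there is none. We omit $V$ when it is the whole space.

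\subsection{Reproducing kernel Hilbert space (RKHS)}
Let $p$ be a density on $V$, and put $e_x(\omega)=\ee^{-\ii x\cdot\omega}$. The space $H_p(V)$ consists of the functions
\begin{equation}\label{eq:rkhs}
h(x)=\ip{e_x,u}_p\quad(x\in V),\qquad u\in L^2(p),
\end{equation}
with the norm $\norm{h}_{H_p(V)}=\norm{u}_{L^2(p)}$. We call $u$ the \emph{coefficient} of $h$. It is unique because the Fourier transform is injective on $L^1$. By \eqref{eq:rkhs}, $H_p(V)$ is the RKHS of the kernel
\[
k_p(x,y)=\ip{e_x,e_y}_p=\int_V\ee^{\ii(x-y)\cdot\omega}p(\omega)\dd\omega,
\]
which is the RKHS used by \citet{hashimoto24}. Appendix~\ref{ap:norm} compares the conventions.

\begin{example}\label{ex:sobolev}
The Sobolev density of order $s>\dim(V)/2$ is $p(\omega)=(1+\norm{\omega}^2)^{-s}$. Its RKHS is the Sobolev space of order $s$ on $V$.
\end{example}

\subsection{Problem setting}
Fix widths $d_0,\ldots,d_L$ and densities $p_j$ on $\R^{d_j}$, and put $H_j=H_{p_j}(\R^{d_j})$. Fix also $g:\R^{d_L}\to\mathbb{C}$ and activation functions $\sigma_j:\R^{d_j}\to\R^{d_j}$. A network is specified by matrices $W_j\in\R^{d_j\times d_{j-1}}$ and shifts $b_j(x)=x+a_j$. Its tails $f_j$ and its output $f$ are
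\begin{equation}\label{eq:nn}
f_L=g\circ b_L,\qquad f_j=f_{j+1}\circ W_{j+1}\circ\sigma_j\circ b_j\ \ (1\le j<L),\qquad f=f_1\circ W_1.
\end{equation}
We work under the two assumptions of \citet{hashimoto24}.

\begin{assumption}\label{as:g}
We have $g\in H_L$, and $K_{\sigma_j}h=h\circ\sigma_j$ defines a bounded operator on $H_j$ for $1\le j<L$.
\end{assumption}
\begin{assumption}\label{as:B}
The constant $B>0$ satisfies $k_{p_0}(x,x)\le B^2$ for all $x\in\R^{d_0}$.
\end{assumption}

For samples $\mathbf{x}=(x_1,\ldots,x_n)$ in $\R^{d_0}$ and independent uniform signs $\epsilon_1,\ldots,\epsilon_n$, the empirical Rademacher complexity of a class $\mathcal{F}$ is
\[
\hat R_n(\mathbf{x},\mathcal{F})=\frac1n\mathrm{E}\bigg[\sup_{f\in\mathcal{F}}\bigg\vert\sum_{i=1}^n\epsilon_if(x_i)\bigg\vert\bigg].
\]
A bound on this quantity also bounds the version without the absolute value. A supremum over networks always runs over their parameters, including the biases.

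\section{Bound of Rademacher complexity via plane waves}
We first state a general bound and then read off the invertible and injective cases. The proofs are in Appendix~\ref{ap:proofs}.

\subsection{General bound}
The following lemma is the estimate for one weight matrix that \eqref{eq:idea} provides.

\begin{lemma}\label{lem:layer}
Let $W:\R^d\to\R^{d'}$ be linear and injective. Let $p$ and $q$ be densities on $\R^d$ and $V=\ran(W)$, and assume that
\[
M(W;p,q):=\frac{\norm{q/(p\circ W^*)}_{V,\infty}^{1/2}}{\det(W^*W)^{1/4}}
\]
is finite. Then every $h\in H_q(V)$ satisfies $h\circ W\in H_p(\R^d)$ and
\[
\norm{h\circ W}_{H_p(\R^d)}\le M(W;p,q)\,\norm{h}_{H_q(V)}.
\]
\end{lemma}

We leave the density $q$ free, because the two main theorems differ only in its choice. For each network with injective weights and each $j$, choose a density $q_j$ on $\ran(W_j)$ and set
\begin{equation}\label{eq:MG}
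M_j=M(W_j;p_{j-1},q_j),\qquad
G_j=\frac{\norm{f_j|_{\ran(W_j)}}_{H_{q_j}(\ran(W_j))}}{\norm{f_j}_{H_j}}.
\end{equation}
We put $G_j=0$ if $f_j=0$. A product with an infinite or undefined factor is read as $+\infty$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every class $\mathcal{F}$ of networks \eqref{eq:nn} with injective weight matrices and every choice of the densities $q_j$,
\[
\hat R_n(\mathbf{x},\mathcal{F})\le\frac{B\norm{g}_{H_L}}{\sqrt n}\sup_{f\in\mathcal{F}}\prod_{j=1}^LM_jG_j\prod_{j=1}^{L-1}\norm{K_{\sigma_j}}.
\]
\end{theorem}

\subsection{Bound for invertible weight matrices ($d_j=d$)}
For $C,D>0$, let $F_{\mathrm{inv}}$ be the class of networks with $\norm{W_j}\le C$ and $\vert\det W_j\vert\ge D$ for all $j$. Since $\ran(W_j)=\R^d$, we can take $q_j=p_j$. Then $G_j\le1$, and Theorem~\ref{thm:main} gives the following.

\begin{corollary}[First Main Theorem of \citealp{hashimoto24}]\label{cor:inv}
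\[
\hat R_n(\mathbf{x},F_{\mathrm{inv}})\le\frac{B\norm{g}_{H_L}}{\sqrt n}\sup_{f\in F_{\mathrm{inv}}}\prod_{j=1}^L\frac{\norm{p_j/(p_{j-1}\circ W_j^*)}_\infty^{1/2}}{\vert\det W_j\vert^{1/2}}\prod_{j=1}^{L-1}\norm{K_{\sigma_j}}.
\]
\end{corollary}

\subsection{Bound for injective weight matrices ($d_j\ge d_{j-1}$)}
Let $F_{\mathrm{inj}}$ be the class of networks with $\norm{W_j}\le C$ and $\det(W_j^*W_j)^{1/2}\ge D$ for all $j$. We now take $q_j=p_{j-1}$, regarded as a density on $\ran(W_j)$ through any linear isometry with $\R^{d_{j-1}}$. For radial densities, the choice of the isometry is immaterial. Then $G_j$ in \eqref{eq:MG} is the factor of the same name in \citet{hashimoto24}, and Theorem~\ref{thm:main} reads as follows.

\begin{corollary}[Second Main Theorem of \citealp{hashimoto24}]\label{cor:inj}
\[
\hat R_n(\mathbf{x},F_{\mathrm{inj}})\le\frac{B\norm{g}_{H_L}}{\sqrt n}\sup_{f\in F_{\mathrm{inj}}}\prod_{j=1}^L\frac{\norm{p_{j-1}/(p_{j-1}\circ W_j^*)}_{\ran(W_j),\infty}^{1/2}\,G_j}{\det(W_j^*W_j)^{1/4}}\prod_{j=1}^{L-1}\norm{K_{\sigma_j}}.
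\]
\end{corollary}

If each $p_j$ is the Sobolev density of order $s_j$, then
\[
\frac{p_{j-1}(\omega)}{p_{j-1}(W_j^*\omega)}=\bigg(\frac{1+\norm{W_j^*\omega}^2}{1+\norm{\omega}^2}\bigg)^{s_{j-1}}\le\max\{1,\norm{W_j}\}^{2s_{j-1}},
\]
and Corollary~\ref{cor:inj} yields the bound \eqref{eq:main}.

\begin{remark}
In their introduction, \citet{hashimoto24} state \eqref{eq:main} in $O(\cdot)$ notation, with $\norm{W_j}$ in place of $\max\{1,\norm{W_j}\}$. On $F_{\mathrm{inj}}$ the two forms agree up to a constant, because $\norm{W_j}\ge D^{1/d_{j-1}}$.
\end{remark}

Applied to the inclusion of $\ran(W_j)$ in $\R^{d_j}$, identity \eqref{eq:idea} also controls $G_j$. The result is the classical Sobolev trace inequality with an explicit constant. Its condition on the orders is the one assumed by \citet{mohammadi26}.

\begin{proposition}\label{prop:G}
Let $p_{j-1}$ and $p_j$ be the Sobolev densities of orders $s_{j-1}$ and $s_j$. Put $m_j=d_j-d_{j-1}$ and assume $s_j-s_{j-1}\ge m_j/2$. If $f_j\in H_j$, then the factor $G_j$ in Corollary~\ref{cor:inj} satisfies
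\[
G_j^2\le\gamma_j:=\pi^{m_j/2}\,\frac{\Gamma(s_j-m_j/2)}{\Gamma(s_j)}.
\]
\end{proposition}

\section{Conclusion and discussion}
We derived both Koopman-based bounds for full-rank weights from one change of variables. The proof also accounts for the form of the weight factor. The density ratio and the determinant together measure how much $W^*$ distorts the spectral measure from one layer to the next. The limitations of the original theorems remain. In particular, boundedness of $K_{\sigma_j}$ is a hypothesis, and our argument does not estimate its norm.

\begin{thebibliography}{99}
\bibitem[Aronszajn(1950)]{aronszajn50}
N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem[Bartlett \& Mendelson(2002)]{bartlett02}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

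\bibitem[Bartlett et~al.(2017)]{bartlett17}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NIPS}, 2017.

\bibitem[Golowich et~al.(2018)]{golowich18}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem[Hashimoto et~al.(2023)]{hashimoto23}
Y.~Hashimoto, M.~Ikeda, and H.~Kadri. Deep learning with kernels through RKHM and the Perron--Frobenius operator. In \emph{NeurIPS}, 2023. arXiv:2305.13588.

\bibitem[Hashimoto et~al.(2024)]{hashimoto24}
Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, A.~Nitanda, and T.~Suzuki. Koopman-based generalization bound: New aspect for full-rank weights. In \emph{ICLR}, 2024. arXiv:2302.05825.

\bibitem[Hashimoto et~al.(2025)]{hashimoto25}
Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, and M.~Ikeda. Why high-rank neural networks generalize?: An algebraic framework with RKHSs. arXiv:2509.21895, 2025.

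\bibitem[Ikeda et~al.(2022)]{ikeda22}
M.~Ikeda, I.~Ishikawa, and Y.~Sawano. Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. \emph{Journal of Mathematical Analysis and Applications}, 511(1):126048, 2022. arXiv:1911.11992.

\bibitem[Mohammadigohari et~al.(2025)]{mohammadi25}
M.~Mohammadigohari, G.~Di~Fatta, G.~Nicosia, and P.~M. Pardalos. On the Koopman-based generalization bounds for multi-task deep learning. arXiv:2512.19199, 2025.

\bibitem[Mohammadigohari et~al.(2026)]{mohammadi26}
M.~Mohammadigohari, T.~Borsani, and G.~Di~Fatta. Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982, 2026.

\bibitem[Neyshabur et~al.(2015)]{neyshabur15}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Paulsen \& Raghupathi(2016)]{paulsen16}
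V.~I. Paulsen and M.~Raghupathi. \emph{An Introduction to the Theory of Reproducing Kernel Hilbert Spaces}. Cambridge University Press, 2016.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}\label{ap:proofs}
\subsection{The main theorem}\label{ap:main}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Write $M=M(W;p,q)$ and $\rho=\norm{q/(p\circ W^*)}_{V,\infty}$. The bijection $W:\R^d\to V$ and its transpose $W^*:V\to\R^d$ scale volume by the same factor, which must be $\det(W^*W)^{1/2}$. Hence, for $\phi\in L^2(p)$,
\[
\int_V\vert\phi(W^*\omega)\vert^2q(\omega)\dd\omega
\le\rho\int_V\vert\phi(W^*\omega)\vert^2p(W^*\omega)\dd\omega
=M^2\norm{\phi}_{L^2(p)}^2.
\]
So $T\phi=\phi\circ W^*$ defines an operator $T:L^2(p)\to L^2(q)$ with $\norm{T}\le M$. Since $x\cdot W^*\omega=Wx\cdot\omega$, we have $Te_x=e_{Wx}$. If $u$ is the coefficient of $h$, then
\[
h(Wx)=\ip{Te_x,u}_q=\ip{e_x,T^*u}_p.
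\]
Thus $h\circ W$ has the coefficient $T^*u$, whose norm is at most $M\norm{u}_{L^2(q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that all $M_j$ and $G_j$ are finite. The shift $b_j$ multiplies a coefficient by $\ee^{\ii a_j\cdot\omega}$, so it preserves the norm. In particular, $\norm{f_L}_{H_L}=\norm{g}_{H_L}$. Going down from $j=L$, Lemma~\ref{lem:layer} applied to $f_j|_{\ran(W_j)}$ and Assumption~\ref{as:g} give in turn
\begin{align*}
\norm{f_j\circ W_j}_{H_{j-1}}&\le M_jG_j\norm{f_j}_{H_j}&&(1\le j\le L),\\
\norm{f_{j-1}}_{H_{j-1}}&\le\norm{K_{\sigma_{j-1}}}\,\norm{f_j\circ W_j}_{H_{j-1}}&&(2\le j\le L).
\end{align*}
Therefore, every $f\in\mathcal{F}$ has a coefficient $u_f\in L^2(p_0)$ of norm at most
\[
\Lambda=\norm{g}_{H_L}\sup_{f\in\mathcal{F}}\prod_{j=1}^LM_jG_j\prod_{j=1}^{L-1}\norm{K_{\sigma_j}}.
\]
Put $v=\sum_i\epsilon_ie_{x_i}$. The signs are uncorrelated, so $\mathrm{E}\norm{v}_{L^2(p_0)}^2=\sum_ik_{p_0}(x_i,x_i)\le nB^2$ by Assumption~\ref{as:B}. By the Cauchy--Schwarz and Jensen inequalities,
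\[
n\hat R_n(\mathbf{x},\mathcal{F})=\mathrm{E}\sup_{f\in\mathcal{F}}\vert\ip{v,u_f}_{p_0}\vert\le\Lambda\,\mathrm{E}\norm{v}_{L^2(p_0)}\le\Lambda B\sqrt n,
\]
which is the assertion.
\end{proof}

\subsection{The restriction factor}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
Let $V=\ran(W_j)$, so that $\dim V^\perp=m_j$. If $m_j=0$, an integral over $V^\perp$ means evaluation at $0$. For $\omega\in V$, put $A=1+\norm{\omega}^2$. The formula $\Gamma(s)r^{-s}=\int_0^\infty t^{s-1}\ee^{-tr}\dd t$ and the Gaussian integral give
\begin{align*}
\int_{V^\perp}p_j(\omega+\xi)\dd\xi
&=\frac1{\Gamma(s_j)}\int_0^\infty t^{s_j-1}\ee^{-tA}\Big(\frac\pi t\Big)^{m_j/2}\dd t\\
&=\gamma_jA^{m_j/2-s_j}\le\gamma_jA^{-s_{j-1}}=\gamma_jq_j(\omega).
\end{align*}
Let $P$ be the orthogonal projection onto $V$. By Tonelli's theorem, $T\phi=\phi\circ P$ defines an operator $T:L^2(q_j)\to L^2(p_j)$ with $\norm{T}^2\le\gamma_j$. For $x\in V$, we have $Te_x=e_x$. If $u$ is the coefficient of $f_j$, then $f_j(x)=\ip{Te_x,u}_{p_j}=\ip{e_x,T^*u}_{q_j}$ for $x\in V$. Thus $f_j|_V$ has the coefficient $T^*u$, and $G_j^2\le\gamma_j$.
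\end{proof}

\section{Norm of the RKHS}\label{ap:norm}
\citet{hashimoto24} describe the RKHS of $k_p$ on $\R^d$ as the set of $h\in L^2(\R^d)$ for which $\int\vert\hat h\vert^2/p\dd\omega$ is finite, where $\hat h(\omega)=\int h(x)\ee^{-\ii x\cdot\omega}\dd x$. We check that Corollaries~\ref{cor:inv} and \ref{cor:inj} also hold if this description is taken literally.

By Fourier inversion, the continuous representative of such an $h$ has the form \eqref{eq:rkhs} with $\hat h=(2\pi)^du\,p$. Hence
\[
\bigg(\int_{\R^d}\frac{\vert\hat h\vert^2}{p}\dd\omega\bigg)^{1/2}=(2\pi)^d\norm{h}_{H_p(\R^d)}.
\]
Our normalization is the one for which $k_p$ is exactly the reproducing kernel. Using the left-hand side as the norm leaves $B$, $M_j$, and $\norm{K_{\sigma_j}}$ unchanged. It multiplies $\norm{g}_{H_L}\prod_jG_j$ by $(2\pi)^{d_L}\prod_j(2\pi)^{d_{j-1}-d_j}=(2\pi)^{d_0}$, which only enlarges the upper bound.

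If $p$ is bounded, every function of the form \eqref{eq:rkhs} is square integrable, so the two spaces coincide. If $p$ is unbounded, the square-integrable functions form a dense subspace of $H_p(\R^d)$, as one sees by replacing $u$ with $u1_{\{p\le N\}}$. Since convergence in $H_p(\R^d)$ implies pointwise convergence, a Koopman operator bounded on this subspace is bounded on $H_p(\R^d)$ with the same norm. Thus Assumption~\ref{as:g} holds in this case as well.

\end{document}
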